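# The Exact Rate for Threshold-Wise Conditional Distribution Estimators That Are Monotone With High Probability

Claude

*Autonomous unpublished manuscript*

A conditional distribution function is often estimated one threshold at a time, by regressing $I(Y\le y)$ on the covariates. Hall, Wolff, and Yao gave two such methods, one of arbitrarily high order and the other always monotone in $y$. We ask how accurate any threshold-wise method can be if it need only produce a distribution function with probability $1-\delta$. Take independent data, a bounded and compactly supported $d$-dimensional design density that is bounded away from 0 near the point of interest, and conditional densities on $[0,1]$ that are bounded away from 0 and have $r\ge3$ bounded derivatives. We show that the minimax mean absolute error is then of exact order $n^{-2/(d+4)}(1+\delta\log n)^{-d/(d+4)}$, uniformly in $\delta$ bounded away from 1. The lower bound already holds in a four-parameter polynomial model. The upper bound is attained by rounding a bias correction along a set of Besicovitch type, and it extends to a class of geometrically mixing time series.

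KEY WORDS: Absolutely regular; Besicovitch set; Bias reduction; Distribution regression; Local logistic methods; Minimax rate; Monotonicity; Nadaraya–Watson estimator.

## 1. INTRODUCTION

The conditional distribution function $\pi(y|x)=P(Y\le y|X=x)$ is, for each $y$, the regression of $I(Y\le y)$ on $X$. Any method of binary regression therefore gives an estimator of $\pi$, computed separately at each threshold. We call such estimators *threshold-wise*. They include the distribution regression of Foresi and Peracchi (1995) and the two estimators of Hall, Wolff, and Yao (1999), hereafter HWY.

The estimators of HWY have complementary merits. Their local logistic estimator can be of any order, but need not be monotone in $y$. Their adjusted Nadaraya–Watson estimator is always a distribution function, but is of second order, so that its error is of size $n^{-2/5}$ for a scalar covariate. Can a threshold-wise method have both merits?

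For linear smoothers the answer is familiar. Monotonicity requires nonnegative weights (Hall and Müller 2003), and such weights cannot cancel a quadratic bias. Hall and Müller (2003) and Das and Politis (2020) studied the resulting difficulty at the boundary of the design. Another line of work repairs a nonmonotone estimate by combining thresholds, through rearrangement (Chernozhukov, Fernández-Val, and Galichon 2010) or isotonic projection (Westling, van der Laan, and Carone 2020).

These results do not show that a high-order estimator must be repaired. What matters in practice is monotonicity for the samples that actually arise. The local linear estimator with a compactly supported symmetric kernel, for instance, is not always monotone. Yet where the design density is continuous and positive, it is monotone with probability tending to 1. For a nonlinear rule this weaker requirement leaves much freedom, because a sample visits only $n+1$ of the $2^n$ possible vectors of indicators as $y$ varies. We know of no earlier lower bound that covers general rules under this requirement, and of no earlier threshold-wise estimator that meets it while beating the second-order rate over a smoothness class.

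We find the exact rate. Suppose that the data are independent, the design is regular near the point of interest, and the conditional density is bounded away from 0 and has at least three bounded derivatives. If failure is allowed with probability $\delta\le\delta_0<1$, then the smallest worst-case error is of order

$$n^{-2/(d+4)}(1+\delta\log n)^{-d/(d+4)}.$$

For $d=1$ and fixed $\delta>0$ this is $n^{-2/5}(\log n)^{-1/5}$. Thus high order is out of reach, even if one accepts a nonmonotone estimate 99% of the time. On the other hand, the second-order rate can be beaten by an estimator that is a distribution function with probability tending to 1.

The logarithm is that of the planar Kakeya problem. Our estimator uses a dyadic sawtooth adapted from the Besicovitch–Perron construction (see Keich 1999; Sawyer 1987). Our lower bound adapts the second-moment argument that shows such constructions to be optimal (Córdoba 1977; Mattila 1990; see also Bateman and Volberg 2010). These geometric ideas are classical. The new step is to show that they govern the statistical problem, even though a rule may depend on all $n$ indicators in an arbitrary way.

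Section 2 defines threshold-wise rules and constructs the estimator. Section 3 states and discusses the results, and the Appendix contains the proofs.

## 2. METHODOLOGY

We observe $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in\mathbb R^d$ and $Y_i$ scalar. We place the point of interest at the origin, so the target is $\pi(\cdot|0)$. Put $Z_i(y)=I(Y_i\le y)$.

### 2.1 Threshold-Wise Rules

An estimator is *threshold-wise* if

$$\hat\pi(y)=T\{y;\,Z_1(y),\dots,Z_n(y);\,X_1,\dots,X_n;\,\xi\},\tag{1}$$

where $T=T_n$ is a real Borel function and $\xi$ is uniform on $[0,1]$ and independent of the data. No linearity, continuity, or locality is assumed. Both HWY estimators have this form if the bandwidth is nonrandom or is chosen from the arguments in (1). Probabilities of events that involve all $y$ refer to the completed probability space.

### 2.2 A Bias-Corrected Local Average

Let $h<1$ be a bandwidth, and let $H=h^{d/(d+4)}$. Write $e(u)$ for the vector of monomials of degree at most 2, and put

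$$\Gamma=(nH^d)^{-1}\sum_i e(X_i/H)e(X_i/H)^TI(|X_i|\le H).$$

For a small constant $c_0>0$, let $\Omega$ be the event that the eigenvalues of $\Gamma$ lie in $[c_0,1/c_0]$ and that each of the $2^d$ open orthants contains at least $c_0nh^d$ design points with $|X_i|\le h$. Off $\Omega$ we use the empirical distribution function of the $Y_i$.

On $\Omega$, take the mean of these design points in each orthant. No hyperplane through the origin has all $2^d$ means strictly on one side, so the origin is a convex combination of them. Choose the combination whose coefficients have least Euclidean norm, and share each coefficient equally among the corresponding points. This gives weights $w_i$, vanishing for $|X_i|>h$, with

$$w_i\ge0,\qquad \sum_iw_i=1,\qquad \sum_iw_iX_i=0.\tag{2}$$

The adjusted Nadaraya–Watson weights also satisfy (2). We use orthants only to shorten the proofs.

A local quadratic fit with bandwidth $H$ estimates the bias. Define

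$$v_i=(nH^d)^{-1}I(|X_i|\le H)\,e(X_i/H)^T\Gamma^{-1}h^{-2}\sum_lw_l\{e(X_l/H)-e(0)\},$$

$$A(y)=\sum_iw_iZ_i(y),\qquad B(y)=\sum_iv_iZ_i(y).$$

For every polynomial $Q$ of degree at most 2,

$$\sum_i(w_i-h^2v_i)Q(X_i)=Q(0).\tag{3}$$

Thus $A$ is a distribution function with bias of order $h^2$, and $A-h^2B$ removes that bias at the cost of monotonicity.

### 2.3 Rounding Along a Sawtooth

Take $M\ge1$, and put $\varepsilon=h^2/M$ and $k=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$. We suppose $n$ so large that $k\ge1$. Define

$$\sigma(s)=s-\frac2k\sum_{j=1}^k2^{-j}\lfloor2^js\rfloor,\qquad 0\le s<1.$$

Then $|\sigma|\le1$, and $\sigma(s)-s$ is nonincreasing. Let $m(y)$ and $s(y)$ be the integer and fractional parts of $A(y)/\varepsilon$. For a constant $\kappa>0$, set

$$V(y)=M[B(y)+\kappa\varepsilon\,\sigma\{s(y)\}],\qquad \pi^\circ(y)=\varepsilon\{m(y)-\lfloor V(y)+\xi\rfloor\}.\tag{4}$$

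On $\Omega$, our estimator $\check\pi(y)$ is $\pi^\circ(y)$ truncated to $[0,1]$, except that it equals 0 if all $Z_i(y)$ are 0 and equals 1 if all are 1. It is threshold-wise. Whenever $\kappa h^2\le1$,

$$|\pi^\circ(y)-\{A(y)-h^2B(y)\}|\le3\varepsilon.\tag{5}$$

To see the purpose of $\sigma$, picture the path traced by $(A(y),B(y))$ in the plane. Without $\sigma$, the rounded correction changes on horizontal lines a distance $1/M$ apart, and an upward crossing typically makes the estimator fall. Formula (4) replaces each line by a sawtooth. The vertical edges of the teeth are harmless, because $A$ never decreases. The sloping edges are placed so that they largely hide behind one another when viewed from any direction in which the path may be moving. A locally straight path therefore usually misses all of them.

### 2.4 Bandwidth Choice

The stochastic error is of size $(nh^d)^{-1/2}$ and the rounding error is of size $h^2/M$. They balance when

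$$h=(M^2/n)^{1/(d+4)},\qquad\text{giving}\qquad\varepsilon=n^{-2/(d+4)}M^{-d/(d+4)}.\tag{6}$$

Theorem 2 shows that monotonicity fails with probability $O(M/\log n)$. So $M$ should be proportional to $\delta\log n$.

## 3. THEORETICAL PROPERTIES

Fix $L>1$ and an integer $r\ge3$. We use the following conditions.

**C1.** The design density $f$ is bounded, vanishes outside the unit ball, and is bounded away from 0 near the origin.

**C2.** For $|x|\le1$, the distribution $\pi(\cdot|x)$ has a density $\phi(\cdot|x)$ on $[0,1]$ with $L^{-1}\le\phi\le L$. The partial derivatives of $\phi$ in $(y,x)$ of orders $1,\dots,r$ are continuous and bounded in absolute value by $L$.

**C3.** The process $\{(X_i,Y_i)\}$ is strictly stationary and absolutely regular, with coefficients $\beta(j)\le C_0e^{-j/C_0}$. Also, $P(|X_1|\le t,|X_j|\le t)\le C_0t^{d+1}$ for $j\ge2$ and $0<t\le1$.

*Remark 1: Discussion of Conditions.* We regard $f$ as fixed, and in the lower bounds the rule may depend on it. Under C1, independent data satisfy C3. The second part of C3 does not require $(X_1,X_j)$ to have a joint density, so it permits overlapping vectors of lagged values. Unlike HWY, we assume smoothness in $y$. This is used to make the path in Section 2.3 locally straight.

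Let $\Pi$ be the class of conditional distributions satisfying C2. For independent and identically distributed data, define

$$R_n(\delta)=\inf_{\hat\pi}\,\sup_{\pi\in\Pi}\,\sup_yE|\hat\pi(y)-\pi(y|0)|.$$

The infimum is over threshold-wise estimators that, for every $\pi\in\Pi$, are distribution functions with probability at least $1-\delta$.

**Theorem 1.** Assume C1 and independent data, and fix $\delta_0\in(0,1)$. There are constants $0<c<C<\infty$ such that, for all sufficiently large $n$ and all $\delta\in[0,\delta_0]$,

$$c\le n^{2/(d+4)}(1+\delta\log n)^{d/(d+4)}R_n(\delta)\le C.$$

The upper bound comes from the next result, which allows dependence.

**Theorem 2.** Assume C1–C3. Take $c_0$ sufficiently small and then $\kappa$ sufficiently large, depending only on $d$, $f$, and $L$. Suppose that $1\le M\le\log n$ and $(\log n)^{-2}\le nh^{d+4}\le(\log n)^2$. Then, for $n\ge n_0$,

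$$P(\check\pi\text{ is not a distribution function})\le C_1M/\log n,\tag{7}$$

$$\sup_yE|\check\pi(y)-\pi(y|0)|\le C_1\{(nh^d)^{-1/2}+h^2/M\}.\tag{8}$$

Here $n_0$ and $C_1\ge1$ depend only on $d,f,L,C_0,c_0$, and $\kappa$. Moreover, for fixed $y\in(0,1)$,

$$\check\pi(y)-\pi(y|0)=\sum_iw_i\{Z_i(y)-\pi(y|X_i)\}+O_p(h^2/M).\tag{9}$$

The lower bound uses only the polynomial model

$$\pi_\theta(y|x)=y+y(1-y)\{\theta_1+\theta_2y+(\theta_3+\theta_4y)|x|^2\},\qquad0\le y\le1.\tag{10}$$

Fix $\gamma\in(0,1/16]$ so small that $\pi_\theta\in\Pi$ for all $\theta\in[-2\gamma,2\gamma]^4$, and let $\mathcal I=[1/3,2/3]$. In this model the obstruction does not depend on any uniformity in the rate.

**Theorem 3.** Assume C1 and independent data from (10). Let $\hat\pi$ be threshold-wise. Suppose that, for each fixed $\theta\in[-\gamma,\gamma]^4$ and $y\in\mathcal I$,

$$\hat\pi(y)-\pi_\theta(y|0)=o_p\{n^{-2/(d+4)}(\log n)^{-d/(d+4)}\}.$$

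Then

$$\int_{[-\gamma,\gamma]^4}P_\theta(\hat\pi\text{ is nondecreasing on }\mathcal I)\,d\theta\to0.$$

*Remark 2: Comparison With the Local Logistic Estimator.* Let $d=1$, and let $f$ be continuous at 0. By theorem 1(a) of HWY, the local logistic estimator of order $r\ge3$ with $h\asymp n^{-1/(2r+1)}$ satisfies the hypothesis of Theorem 3. So does every threshold-wise modification that retains its rate. No change of link function, fitting criterion, truncation, or rounding can therefore make it usually monotone throughout (10) while keeping that rate.

*Remark 3: Comparison With the Adjusted Nadaraya–Watson Estimator.* At bandwidths $h\asymp n^{-1/(d+4)}$, that estimator generally has a bias as large as its standard deviation. Let $M\to\infty$ with $M=o(\log n)$. By (7) and (9), $\check\pi$ keeps the stochastic term of the second-order average $A$, loses the $h^2$ bias term entirely, and is a distribution function with probability tending to 1. With the bandwidth (6), its error is $o(n^{-2/(d+4)})$.

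*Remark 4: The Source of the Loss.* In model (10), least squares regression of $Z_i(y)$ on $(1,|X_i|^2)$ is threshold-wise and root-$n$ consistent. Combining these fits at two thresholds estimates $\theta$. Projecting that estimate onto the parameter cube gives a root-$n$ consistent distribution function. The slow rate thus arises only when both requirements are imposed. Rearrangement, isotonic projection, and the double-kernel method of Yu and Jones (1998) combine thresholds and are not subject to the bound. Theorem 3 shows that some such step is necessary for high order.

*Remark 5: The Role of $\delta$.* At $\delta=0$ the rate is the second-order one, as the order barriers for positive operators and monotone difference schemes would suggest (Harten, Hyman, and Lax 1976; Korovkin 1960). The substance of Theorem 1 is the case $\delta>0$. A failure probability $O(1/\log n)$ gives no gain in rate, and any failure probability of larger order does.

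*Remark 6: Practical Limits.* Because $k$ grows very slowly, $\check\pi$ serves to establish the rate, and we do not propose it for routine use. Its external randomization is inessential for independent data. One may set aside the last observation and use the fractional part of the first coordinate of $X_n$ as $\xi$. That variable has a bounded density, which is all the proof needs.

## APPENDIX: PROOFS

Throughout, $C$ denotes a constant that may change from line to line, and $n$ is sufficiently large.

### A.1 A Covering Lemma

**Lemma A.1.** For each $\tau\in[-1,1]$, the set $\{\sigma(s)+\tau s:0\le s<1\}$ is covered by at most $2^k$ intervals of total length at most $3/k$.

*Proof.* Writing $\langle\cdot\rangle$ for the fractional part, we have

$$\sigma(s)+\tau s=(\tau-1)s+\frac2k\sum_{j=1}^k2^{-j}\langle2^js\rangle.$$

Choose $J\in\{0,\dots,k\}$ with $|\tau-1+2J/k|\le1/k$. Consider one of the $2^J$ half-open dyadic intervals of length $2^{-J}$. On it, $(\tau-1)s$ and the terms with $j\le J$ add up to an affine function of absolute slope at most $1/k$. The remaining terms have sum in $[0,2^{1-J}/k]$. The image of the interval therefore lies in an interval of length $3\cdot2^{-J}/k$. ∎

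### A.2 Proof of Theorem 2

Put $N=nh^d=nH^{d+4}$. Up to powers of $\log n$, each of $h$, $H$, and $\varepsilon$ is a fixed negative power of $n$. In particular $k\asymp\log n$. Also, $N\varepsilon^2\ge(\log n)^{-4}$.

*Step 1: The design.* Let $q=\lceil(\log n)^2\rceil$. Suppose that $\eta_i=\eta(X_i,Y_i)$ satisfies $|\eta_i|\le b$ and $nE\eta_i^2\le\nu$. Divide the indices into blocks of length $q$. By the coupling lemma of Berbee (1979), the odd blocks can be replaced by independent copies at a cost in probability of $\beta(q)$ per block, and likewise the even blocks. A centered block sum is bounded by $2qb$ and has variance at most $q^2E\eta_i^2$. Bernstein's inequality then gives

$$P\Big\{\Big|\sum_i(\eta_i-E\eta_i)\Big|>u\Big\}\le4\exp\Big\{-\frac{u^2}{Cq(\nu+bu)}\Big\}+n\beta(q).\tag{A.1}$$

The last term is smaller than every power of $n^{-1}$.

By C1, the expected orthant counts are at least $N/C$, and the eigenvalues of $E\Gamma$ lie in $[1/C,C]$. Applying (A.1) to the counts and to the entries of $\Gamma$ shows that $P(\Omega^c)=O(n^{-1})$ if $c_0$ is small. We work on $\Omega$ from now on.

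*Step 2: The smooth parts.* By (2), the vector $h^{-2}\sum_lw_l\{e(X_l/H)-e(0)\}$ has zero constant and linear entries, and its quadratic entries are at most $H^{-2}$ in absolute value. Hence $\sum_i|v_i|\le CH^{-2}$. By (2) and (3), the $v_i$ annihilate affine functions. Put

$$\bar A(y)=\sum_iw_i\pi(y|X_i),\qquad\bar B(y)=\sum_iv_i\pi(y|X_i).$$

Expand $\phi(y|\cdot)$ and $\partial_y\phi(y|\cdot)$ to first order about 0. Because $\sum_i|v_i||X_i|^2\le C$, condition C2 gives, on $[0,1]$,

$$L^{-1}\le\bar A'\le L,\qquad|\bar A''|+|\bar B'|+|\bar B''|\le C.\tag{A.2}$$

Choose $\kappa$ so that $|\bar B'|\le\kappa\bar A'$. Expanding $\pi(y|\cdot)$ to second order and using (3), we also obtain

$$|\bar A(y)-h^2\bar B(y)-\pi(y|0)|\le C(h^3+h^2H)\le C\varepsilon.\tag{A.3}$$

*Step 3: The fluctuations.* Each of $A-\bar A$ and $B-\bar B$ is a linear combination of a fixed finite collection of processes

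$$\Delta(y)=\sum_iK(X_i)\{Z_i(y)-\pi(y|X_i)\}.$$

The coefficients are random, but they are bounded by $C$ and do not depend on $y$. For $A$, the function $K$ is $N^{-1}$ times the indicator of an orthant of the ball of radius $h$. For $B$, it is $(nH^{d+2})^{-1}I(|x|\le H)$ times the positive or negative part of an entry of $e(x/H)$. In every case $K$ is nonrandom, $0\le K\le1/N$, and $nEK(X_1)^2\le C/N$.

The summands have mean 0. By C3, their covariance at each nonzero lag is at most $CH/(nN)$ in absolute value, and at lag $j$ it is also at most $C\beta(j)$. Use the first bound for $j\le q$ and the second for $j>q$. Since $qH\to0$, we get $E\Delta(y)^2\le C/N$.

Together with (5) and (A.3), this proves (8). Indeed, truncation cannot increase the error, and $\check\pi=A-h^2B$ when all the indicators are equal. It also proves (9), because $h^2N^{-1/2}\le\varepsilon$ and, for fixed $y\in(0,1)$, we have $\check\pi(y)=\pi^\circ(y)$ with probability tending to 1.

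Next consider two points of the grid $n^{-2}\mathbb Z\cap[0,1]$ at distance at most $3L\varepsilon$. Apply (A.1) to the increment of $\Delta$ between them, with $b=1/N$, $\nu=C\varepsilon/N$, and $u=\varepsilon^{4/3}$. The exponent is at least $N\varepsilon^{5/3}/(Cq)$ in absolute value, which exceeds a positive power of $n$. So we may take a union bound over all such pairs. Because $\Delta(y)+Lny$ is nondecreasing, passing from grid points to arbitrary points adds only $O(n^{-1})$. Thus, with probability $1-O(n^{-1})$,

$$|(A-\bar A)(y)-(A-\bar A)(y')|+|(B-\bar B)(y)-(B-\bar B)(y')|\le C\varepsilon^{4/3}\tag{A.4}$$

for all $y,y'\in[0,1]$ with $|y-y'|\le2L\varepsilon$. In particular, the jumps of $A$ and $B$ are at most $C\varepsilon^{4/3}$ in size. Fix data for which this holds, so that only $\xi$ remains random.

*Step 4: When the estimator can decrease.* Consider a jump point $y$ of the indicators. If $m$ changes at $y$, it increases by at least 1. Meanwhile $V$ changes by at most $M(C\varepsilon^{4/3}+2\kappa\varepsilon)\le Ch^2<1$, so $\lfloor V+\xi\rfloor$ increases by at most 1. Hence $\pi^\circ$ does not decrease.

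If $m$ does not change, then, since $\sigma(s)-s$ is nonincreasing,

$$V(y)-V(y-)\le M[\,|B(y)-B(y-)|+\kappa\{A(y)-A(y-)\}\,]\le CM\varepsilon^{4/3}.$$

A decrease of $\pi^\circ$ then requires $V(y)+\xi$ to lie within $CM\varepsilon^{4/3}$ of an integer. The probability of any decrease is therefore at most the Lebesgue measure of the $CM\varepsilon^{4/3}$-neighborhood of the set $V([0,1])$.

*Step 5: The range of $V$ is small.* Divide $[0,1]$ into the cells on which $m$ is constant. There are at most $1+1/\varepsilon$ of them. By (A.2) and (A.4), $A$ increases by more than $\varepsilon$ over any interval of length $2L\varepsilon$, so no cell is longer than that.

Choose a point $y_0$ in a cell, and put $\tau=\bar B'(y_0)/\{\kappa\bar A'(y_0)\}\in[-1,1]$. By Taylor's formula, (A.2), and (A.4), uniformly on the cell,

$$B(y)-B(y_0)=\kappa\tau\{A(y)-A(y_0)\}+O(\varepsilon^{4/3}).$$

Consequently, on the cell,

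$$V(y)=\text{constant}+\kappa M\varepsilon\,[\sigma\{s(y)\}+\tau s(y)]+O(M\varepsilon^{4/3}).$$

By Lemma A.1, the cell contributes at most $3\kappa M\varepsilon/k+C2^kM\varepsilon^{4/3}$ to the measure in Step 4. Summing over cells and using $2^k\le\varepsilon^{-1/4}$ gives the bound

$$CM(k^{-1}+\varepsilon^{1/12})\le CM/\log n.$$

Finally, $\check\pi$ is a right-continuous step function with limits 0 and 1, and it is nondecreasing whenever $\pi^\circ$ is. This proves (7). ∎

### A.3 A Lower Bound on the Probability of a Decrease

Let $\alpha_1,\dots,\alpha_4$ be independent and uniform on $[-\gamma,\gamma]$. Let $\mu_h$ be the law of

$$\theta=(\alpha_1-h^2\alpha_3,\ \alpha_2-h^2\alpha_4,\ \alpha_3,\ \alpha_4).$$

In this subsection $P$ and $E$ include averaging over $\theta\sim\mu_h$.

**Lemma A.2.** Assume C1 and independent data from (10). There is a constant $C_2\ge1$ such that the following holds for each $\lambda\in(0,1/C_2)$ and all $n\ge n_0(\lambda)$. Let $\lambda^{-1}\le M\le(\log n)^2$, and define $h$ by $nh^{d+4}=\lambda^2M^2$. If a threshold-wise estimator satisfies

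$$\Lambda\equiv\int_{\mathcal I}E\min\{1,Mh^{-2}|\hat\pi(y)-\pi_\theta(y|0)|\}\,dy\le\lambda,$$

then

$$P(\hat\pi\text{ is not nondecreasing on }\mathcal I)\ge\frac{(1-C_2\lambda)M}{M+C_2\log n}.$$

*Proof.* We construct a weighted count of decreases and bound its first two moments. The constants $C$ do not depend on $\lambda$, $M$, $n$, or the rule, and we may suppose that $\lambda$ is small.

*Step 1: Coordinates.* Put $g_i=|X_i|^2-h^2$ and

$$a(y)=y+y(1-y)(\alpha_1+\alpha_2y),\qquad b(y)=y(1-y)(\alpha_3+\alpha_4y).$$

Then

$$\pi_\theta(y|X_i)=a(y)+b(y)g_i,\qquad\pi_\theta(y|0)=a(y)-h^2b(y).$$

The conditional density $\phi_\theta$ and the slope of $a(\cdot)$ lie in $[1/2,2]$, and $b(\cdot)$ has absolute slope at most $1/4$. On $\mathcal I$ we have $a(y)\in[1/4,3/4]$ and $|b(y)|\le\gamma$.

Let $F_y$ and $G_y$ be the densities of $a(y)$ and $b(y)$. For $y<y'$ in $\mathcal I$, let $F_{yy'}$ and $G_{yy'}$ be those of $(a(y),a(y'))$ and $(b(y),b(y'))$, and write $t=y'-y$. The processes $a(\cdot)$ and $b(\cdot)$ are independent.

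Divide the $b$-axis into blocks $J_j=(j/M,(j+1)/M]$, $j\in\mathbb Z$. Let $G_j^-$ be the infimum of $G_y$ on $J_j$, and let $G_{jj'}^+$ be the supremum of $G_{yy'}$ on $J_j\times J_{j'}$. Then

$$\sum_jG_j^-\ge M-C,\qquad\sum_{j,j'}G^+_{jj'}\le M^2+CM/t.\tag{A.5}$$

The first bound holds because $G_y$ is a trapezoidal density of total variation at most $C$. For the second, $G_{yy'}$ is the uniform density on a parallelogram of bounded perimeter and of area $D\ge t/C$. That parallelogram meets at most $M^2D+CM$ of the squares $J_j\times J_{j'}$.

Call observation $i$ *near* if $g_i\le0$ and *far* otherwise. Let $\Omega_0$ be the event that there are at most $Cnh^d$ near observations. For a suitable $C$, Chebyshev's inequality gives $P(\Omega_0)\ge1-\lambda$. On $\Omega_0$,

$$\sum_{i\ \mathrm{near}}g_i^2\le Cnh^{d+4}=C\lambda^2M^2.\tag{A.6}$$

*Step 2: The near indicators carry little information about $b$.* Fix a design in $\Omega_0$, and let $z(y)$ be the vector of near indicators. Its probability function $p(z|a,b)$ is a product of Bernoulli laws with means $a+bg_i$. By (A.6), the Fisher information for $b$ is at most $C\lambda^2M^2$, so $\sum_z|\partial_bp|\le C\lambda M$. Write $p_j^-(z|a)=\inf_{b\in J_j}p(z|a,b)$. For each block meeting the support of $G_y$, integration over the block gives

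$$\sum_zp_j^-(z|a)\ge1-C\lambda.\tag{A.7}$$

We also need the joint probability function $p(z,z'|a,b,a',b')$ of $z(y)$ and $z(y')$. Put $u=b'-b$. This law is a product of trinomials with cell probabilities

$$a+bg_i,\qquad a'-a+ug_i,\qquad1-a'-(b+u)g_i.$$

Fix $(a,a')$ in the support of $F_{yy'}$ and a square $J_j\times J_{j'}$ meeting the support of $G_{yy'}$. On that part of the support, $(b,u)$ lies in a rectangle $\mathcal R=J_j\times\mathcal U$, where $\mathcal U\subset[-t/4,t/4]$ is an interval of length $\ell\le\min(2/M,t/2)$.

On $\mathcal R$, the middle cell has probability at least $t/4$ and the others at least $1/8$. The Fisher informations for $b$ and $u$ therefore satisfy $I_b\le C\lambda^2M^2$ and $I_u\le C\lambda^2M^2/t$. By the Cauchy–Schwarz inequality,

$$\sum_{z,z'}|\partial_bp|\le I_b^{1/2},\qquad\sum_{z,z'}|\partial_up|\le I_u^{1/2},\qquad\sum_{z,z'}|\partial_b\partial_up|\le2(I_bI_u)^{1/2}.$$

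For the last bound, note that each factor of $p$ is affine in $(b,u)$. Hence $(\partial_b\partial_up)/p$ is the product of the two total scores minus the sum of the products of the individual scores.

The fundamental theorem of calculus, applied in each variable, bounds $\sup_{\mathcal R}p$ by the average over $\mathcal R$ of

$$p+M^{-1}|\partial_bp|+\ell|\partial_up|+M^{-1}\ell|\partial_b\partial_up|.$$

It follows that

$$\sum_{z,z'}\sup_{\mathcal R}p\le1+C\lambda+C\lambda t^{-1/2}\min(1,Mt).\tag{A.8}$$

*Step 3: A count of decreases.* The variables $U_i=\pi_\theta(Y_i|X_i)$ are independent uniforms, independent also of $\theta$, $\xi$, and the design. Given the design, $\xi$, and the far $U_i$, let $T(y,a,b,z)$ denote the value of rule (1) at threshold $y$ when the near indicators are $z$ and the far indicators are $I(U_i\le a+bg_i)$. Thus $\hat\pi(y)=T\{y,a(y),b(y),z(y)\}$.

As a function of $b$, $T$ is a right-continuous step function whose jumps occur among the points $b_i(a)=(U_i-a)/g_i$, for far $i$. For given $(y,a,z)$, call a block *descending* if it contains a downward jump. In each descending block take the leftmost downward jump, and select the least far index $i$ for which $b_i(a)$ equals that point. Let $\chi_i(y,a,z)$ indicate that $i$ is selected. Define

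$$S=\sum_{i\ \mathrm{far}}S_i,\qquad S_i=I(\Omega_0)\,I(Y_i\in\mathcal I)\,\chi_i\{Y_i,a(Y_i),z(Y_i)\}\,\frac{g_i}{\phi_\theta(Y_i|X_i)}.$$

Note that $0\le S_i\le2$.

We claim that, almost surely, $S>0$ implies that $\hat\pi$ is not nondecreasing on $\mathcal I$. The responses are almost surely distinct, and $b_i\{a(Y_i)\}=b(Y_i)$. So if $S_i>0$, then the rule at threshold $Y_i$ gives a strictly smaller value to the indicator vector $Z(Y_i)$ than to $Z(Y_i-)$.

Now fix the design and $\xi$. For each of the $2^n$ indicator vectors, the rule is a Borel function of $y$, and hence is approximately continuous outside a null set. Almost surely no response falls in any of these null sets. There are therefore thresholds $y<Y_i$, arbitrarily close to $Y_i$, with $\hat\pi(y)>\hat\pi(Y_i)$. This proves the claim.

*Step 4: The first moment.* We have the following formula of Rice type:

$$ES=E\,I(\Omega_0)\int_{\mathcal I}\int F_y(a)\sum_z\sum_{i\ \mathrm{far}}\chi_i(y,a,z)\,p\{z|a,b_i(a)\}\,G_y\{b_i(a)\}\,da\,dy.\tag{A.9}$$

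To verify it, fix the design, $\xi$, and all far uniforms except $U_i$. Given $\theta$, the density of $Y_i$ cancels the denominator of $S_i$. At $Y_i=y$ we have $U_i=a(y)+b(y)g_i$, and the near indicators have law $p\{\cdot|a(y),b(y)\}$. Averaging over $\theta$ amounts to integrating against $F_y(a)G_y(b)\,da\,db$. Substitute $U_i=a+bg_i$ for $b$, so that $g_i\,db=dU_i$. The integrand vanishes unless $U_i\in(0,1)$, so the new integral is an expectation over $U_i$. Summing over $i$ gives (A.9).

If $J_j$ is not descending, then the error $T(y,a,b,z)-(a-h^2b)$ increases on $J_j$ at rate at least $h^2$. Its absolute value is then at most $\zeta h^2/M$ on at most a fraction $2\zeta$ of the block. Since $\int_0^{1/2}(1-2\zeta)\,d\zeta=1/4$,

$$I(J_j\text{ not descending})\le4M\int_{J_j}\min\{1,Mh^{-2}|T(y,a,b,z)-a+h^2b|\}\,db.\tag{A.10}$$

The sum over $i$ in (A.9) is at least

$$\sum_jG_j^-\,p_j^-(z|a)\{1-I(J_j\text{ not descending})\}.$$

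Apply (A.5) and (A.7) to the positive part. For the negative part use (A.10), together with $G_j^-p_j^-(z|a)\le G_y(b)p(z|a,b)$ for $b\in J_j$. Because $M\ge1/\lambda$ and $\Lambda\le\lambda$, we obtain

$$ES\ge\tfrac13(1-\lambda)(1-C\lambda)(M-C)-4M\Lambda\ge\tfrac13M(1-C\lambda).\tag{A.11}$$

*Step 5: The second moment.* The diagonal terms of $S^2$ sum to at most $2S$. Pairs $i\ne l$ with $|Y_i-Y_l|\le n^{-2}$ contribute at most $C$ in expectation, since $\phi_\theta\le2$.

For the other pairs, order the indices so that $Y_i<Y_l$, and make the substitution of Step 4 for both $U_i$ and $U_l$. Their contribution is

$$2E\,I(\Omega_0)\iint_{y,y'\in\mathcal I,\ y'-y>n^{-2}}\iint F_{yy'}(a,a')\,\Psi\,da\,da'\,dy\,dy',$$

where

$$\Psi=\sum_{z,z'}\sum_{i\ne l}\chi_i(y,a,z)\chi_l(y',a',z')\,p\{z,z'|a,b_i(a),a',b_l(a')\}\,G_{yy'}\{b_i(a),b_l(a')\}.$$

For each $(z,z')$, at most one selected pair $(i,l)$ has $(b_i(a),b_l(a'))$ in any given square $J_j\times J_{j'}$. Therefore (A.5) and (A.8) give

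$$\Psi\le(M^2+CM/t)\{1+C\lambda+C\lambda t^{-1/2}\min(1,Mt)\}\le M^2+C\lambda M^2t^{-1/2}+CM/t.$$

This bound does not involve the rule. Integrating, we find that

$$ES^2\le2ES+\tfrac19M^2(1+C\lambda)+CM\log n.\tag{A.12}$$

By the Cauchy–Schwarz inequality, $P(S>0)\ge(ES)^2/ES^2$. For each $c>0$ the function $x^2/(2x+c)$ increases on $x>0$, so we may insert (A.12) and then (A.11). The lemma follows on taking $C_2$ large. ∎

### A.4 Proof of Theorem 1

*Upper bound.* If $\delta\log n\ge C_1$, use $\check\pi$ with $M=\delta\log n/C_1$ and the bandwidth (6). By (7) it fails to be a distribution function with probability at most $\delta$, and by (8) it has the required risk.

If $\delta\log n<C_1$, take $h=n^{-1/(d+4)}$. Use $A$ on $\Omega$ and the empirical distribution function otherwise. This estimator is always a distribution function. By (2), $|\bar A(y)-\pi(y|0)|\le Ch^2$, so Step 3 of Section A.2 bounds its risk by $Cn^{-2/(d+4)}$.

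*Lower bound.* Fix $\lambda=(1-\delta_0)/(2C_2)$, and take $M=\lambda^{-1}(1+\delta\log n)$. For large $n$ this lies in the range allowed by Lemma A.2. For $\delta\le\delta_0$,

$$(1-C_2\lambda-\delta)M\ge\tfrac12(1-\delta_0)M=C_2(1+\delta\log n)>C_2\delta\log n.$$

Thus the probability bound in Lemma A.2 exceeds $\delta$. The prior $\mu_h$ is supported in $\Pi$, so every estimator admitted in the definition of $R_n(\delta)$ must have $\Lambda>\lambda$. But $\Lambda$ is at most $Mh^{-2}$ times the maximum risk. Hence

$$R_n(\delta)\ge\lambda h^2/M=\lambda^2n^{-2/(d+4)}(1+\delta\log n)^{-d/(d+4)}.\qquad∎$$

### A.5 Proof of Theorem 3

Fix a small $\lambda$, and take $M=\lambda^{-1}\log n$ in Lemma A.2. Then

$$h^2/M=\lambda n^{-2/(d+4)}(\log n)^{-d/(d+4)}.$$

The total variation distance between $\mu_h$ and the uniform law on $[-\gamma,\gamma]^4$ is $O(h^2)$. The hypothesis and bounded convergence therefore give $\Lambda\to0$. By Lemma A.2, the probability of a decrease on $\mathcal I$, averaged over the uniform law, has lower limit at least $(1-C_2\lambda)/(1+C_2\lambda)$. Let $\lambda\downarrow0$. ∎
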